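\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\cs}{cs}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\title{Time-Optimal Interception of Moving Targets by Dubins Vehicles\\ on Surfaces of Constant Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Minimum-Time Intercept Problem (MTIP) for a Dubins vehicle with free final heading and a known continuous target trajectory. In the plane, the four path types RS, LS, RL and LR are known to suffice. We characterize the solution paths on the complete simply connected surface of constant curvature $K$, for every $K$ and every bound $1/\rho$ on the geodesic curvature. The four types suffice for all targets if and only if $K\rho^2\le 1$. For $K>0$, the largest number of arcs in a solution is exactly $N=\lceil \pi/(2\operatorname{arccot}(\rho\sqrt K))\rceil$, and it is attained by a target slower than the pursuer. We give a necessary and sufficient condition for a path to be optimal against some target, and show that the solution is unique when the intercept point is off the initial geodesic. The minimum intercept time is the first fixed point among $2N-1$ explicit length branches, where $N=2$ for $K\le0$. On the sphere, every continuous target is intercepted within a uniform time, whose best value is asymptotic to $\pi^2\rho/2$ as $K\rho^2\to\infty$.
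\end{abstract}

\section{Introduction}

A Dubins vehicle travels forward at unit speed along a path whose curvature is at most $1/\rho$. The Minimum-Time Intercept Problem (MTIP) asks how such a vehicle, starting with a given position and heading, can meet a moving target as early as possible. The motion of the target is known, and the heading at interception is free. The pursuer has to arrive at the right time, so its best path need not be a shortest path to the intercept point.

In the plane the problem is well understood. Shortest paths were found by Dubins \cite{Dubins} and, for a free final heading, by Bui and Boissonnat \cite{BB}. Meyer, Isaiah, and Shima \cite{MIS} gave conditions under which a shortest path solves the MTIP. Zheng, Chen, Shao, and Zhao \cite{ZCSZ}, using the elongation result of \cite{DXC}, showed for slower targets that the solution belongs to $\{RS,LS,RL,LR\}$ and that the intercept time is a fixed point of one of three length functions. Buzikov and Galyaev \cite{BG21} treated general prescribed trajectories through the fixed-time reachable set of Cockayne and Hall \cite{CH}. Later work added a prescribed impact angle \cite{ZC,BG22} and described the reachable set in $\mathbb R^3$ \cite{Bae}. All these results concern flat space.

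On curved surfaces, the work known to us concerns shortest paths to a stationary goal. The problem with a prescribed final heading was studied in \cite{MP,Mit,BC,Darbha}. The closest result is due to Kumar, Darbha, Manyam, and Casbeer \cite[Theorem 3]{Kumar}. On the unit sphere, they showed that a shortest path to a point is of one of the four planar types if the tightest circle has Euclidean radius at most $\sqrt3/2$. In our notation this is $K\rho^2\le3$, where $K$ is the curvature of the surface. Their theorem covers neither moving targets nor larger turning radii.

This paper extends the theorem of \cite{ZCSZ} to every constant curvature $K$, every $\rho$, and every continuous target. The four types suffice exactly when $K\rho^2\le1$. Thus, for $1<K\rho^2\le3$, moving targets require a path type that stationary targets never need. Beyond the threshold we find the exact maximal number of arcs. The criterion for optimality is geometric: within two explicit families of paths, the intercept point must stay on one side of the pursuer's heading while the pursuer turns. For $K=0$ this recovers the known results; the contribution is the case $K\ne0$.

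Several ingredients come from earlier work. A side condition at the initial time appears in \cite{CH}. The equal duration of interior bang arcs on the sphere is known \cite{BC,Kumar}. Discarding a path by finding a non-extremal path with the same length and endpoint is a device of Patsko, Pyatko, and Fedotov \cite{PPF}. Combining a symmetry with a covering argument is a standard way to find cut loci in sub-Riemannian geometry \cite{ABB}. Here we apply the covering argument with the curvature bound as an extra variable.

Section \ref{S:pre} formulates the problem. Section \ref{S:char} characterizes its solutions, Section \ref{S:comp} derives the equation for the intercept time, and Section \ref{S:ex} gives two examples. The proofs are in the appendices.

\section{Preliminary}\label{S:pre}

\subsection{Problem Formulation}

For $k\in\mathbb R$, let $\sn_k$ solve $f''+kf=0$ with $f(0)=0$ and $f'(0)=1$, and put $\cs_k=\sn_k'$. The subscript is omitted when $k=K$. We represent the sphere, the plane and the hyperbolic plane by
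\[
M=\{e=(x,y,w)\in\mathbb R^3 \mid w^2+K(x^2+y^2)=1\},\qquad w>0\ \text{ if } K\le0,
\]
with metric $dx^2+dy^2+dw^2/K$, the last term being absent if $K=0$. The pursuer starts at $o=(0,0,1)$ with heading $(0,1,0)$. Its \emph{initial geodesic} is $\{x=0\}$, and $\{x>0\}$ lies to its right. The point at distance $r$ and bearing $\psi$ is $(\sn r\sin\psi,\sn r\cos\psi,\cs r)$.

Define linear maps by $Ae=(0,w,-Ky)$ and $Be=(y,-x,0)$. They generate forward motion and turning to the right. The configuration of the pursuer is an isometry $g(t)$ of $M$, its position is $g(t)o$, and
\begin{equation}\label{E:kin}
\dot g=g\,(A+uB),\qquad g(0)=I,\qquad |u|\le1/\rho,
\end{equation}
where the measurable control $u$ is the geodesic curvature.

\begin{problem}[MTIP]
Given a continuous target trajectory $E:[0,\infty)\to M$ with $E(0)\ne o$, find the least time $t_m$, and a control in Eq.~\eqref{E:kin}, such that $g(t_m)o=E(t_m)$.
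\end{problem}

For a path of length $T$ we use the time-to-go $s=T-t$. Put
\[
v(s)=u(T-s),\qquad P(s)=g(T-s)^{-1}g(T),\qquad e(s)=P(s)o .
\]
Then $e(s)$ is the endpoint of the path as seen from the pursuer, and $e(T)$ is the endpoint itself. Since $P'=(A+vB)P$, we have
\begin{equation}\label{E:red}
x'=vy,\qquad y'=w-vx,\qquad w'=-Ky,\qquad e(0)=o .
\end{equation}
From now on a \emph{control} means $v$, up to sets of measure zero. It \emph{reaches} $(T,e)$ if $e(T)=e$. Replacing $v$ by $-v$ replaces $x$ by $-x$.

Let $\mathcal R\subset[0,\infty)\times M$ be the set of pairs reached with $|v|\le1/\rho$. It is closed by Filippov's theorem. Hence, if the target can be intercepted at all, then $t_m>0$ exists and $(t_m,E(t_m))\in\partial\mathcal R$.

\subsection{Necessary Conditions}

The proofs use a general bound $|v|\le U$ with $U>0$. Put $J=BA-AB$. Then $[J,A]=-KB$ and $[J,B]=A$. For a unit vector $\lambda=(\lambda_1,\lambda_2)$ in $T_oM=\mathbb R^2$, set
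\[
\nu=P^{-1}Be,\qquad \phi=\lambda\cdot\nu,\qquad \chi=\lambda\cdot P^{-1}Je,\qquad \zeta=\lambda\cdot P^{-1}Ae .
\]
Thus $\phi$ is the switching function of Eq.~\eqref{E:red} for the initial costate $\lambda$, and
\begin{equation}\label{E:adj}
\phi'=\chi,\qquad \chi'=-K\phi+v\zeta,\qquad \zeta'=-v\chi,\qquad (\phi,\chi,\zeta)(0)=(0,\lambda_1,\lambda_2).
\end{equation}
Let $(\tilde\phi,\tilde\chi,\tilde\zeta)$ be the solution with $\lambda$ replaced by $\mu=(-\lambda_2,\lambda_1)$. Differentiation shows that
$(\phi\tilde\chi-\chi\tilde\phi,\ \phi\tilde\zeta-\zeta\tilde\phi,\ \chi\tilde\zeta-\zeta\tilde\chi)$
solves Eq.~\eqref{E:red}, so it equals $(x,y,w)$. This gives the first two of the identities
\begin{equation}\label{E:id}
x=\phi\tilde\chi-\chi\tilde\phi,\qquad w\phi-y\chi+x\zeta=0,\qquad K\phi^2+\chi^2+\zeta^2=1 .
\end{equation}
The third follows directly from Eq.~\eqref{E:adj}.

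\begin{definition}
A control with $|v|\le U$ is \emph{extremal} if $v\phi=U|\phi|$ almost everywhere for some unit vector $\lambda$, called a \emph{multiplier}. A pair $(T,e)$ is \emph{$U$-critical} if every control with $|v|\le U$ that reaches it is extremal.
\end{definition}

\begin{lemma}\label{L:pmp}
Let $T>0$.
\begin{description}
\item[(1)] If $(T,e)\in\partial\mathcal R$, then $(T,e)$ is $1/\rho$-critical.
\item[(2)] If $U>0$ is the least bound with which $(T,e)$ can be reached, then $(T,e)$ is $U$-critical.
\end{description}
\end{lemma}

\subsection{Notations and definitions}

Put $\kappa=K+U^2$. If $\kappa>0$, set $\omega=\sqrt\kappa$ and $\Pi=2\pi/\omega$; otherwise set $\Pi=\infty$. If $K>0$, set
\begin{equation}\label{E:N}
\ell=\frac{\pi}{\sqrt K},\qquad a=\arctan\frac U{\sqrt K},\qquad N=\Big\lceil\frac{\pi}{2a}\Big\rceil .
\end{equation}
If $K\le0$, set $\ell=\infty$ and $N=2$. In all theorems these quantities are taken at $U=1/\rho$.

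We write S for a geodesic segment, and R or L (generically C) for an arc of curvature $U$ or $-U$. Types are read in forward time, and a sufficient family is understood to include the substrings of its types. On a C arc we have $y''=-\kappa y$. If $\kappa>0$, the arc closes after length $\Pi$, and we call such a full circle a \emph{loop}. If $\kappa\le0$, it lies on a horocycle or a hypercycle. A \emph{piece} of a piecewise constant control is a maximal interval of constancy, and a \emph{turn} is a piece with $v=\pm U$.

Two families of controls will be used:
\[
v_d(s)=\begin{cases}0,&s<d,\\ U,&s\ge d,\end{cases}
\qquad\qquad v^b(s)=(-1)^{\lfloor s/b\rfloor}U .
\]

\begin{definition}[Candidate]
A control $v$ on $[0,T]$ is a \emph{$U$-candidate} if $v$ or $-v$ is one of the following:
\begin{description}
\item[(a)] the zero control, with $T\le\ell$;
\item[(b)] $v_d$, with $0\le d<\min\{T,\ell\}$ and $x>0$ on $(d,T)$;
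\item[(c)] $v^b$, with $0<b<\min\{T,\Pi\}$ and $x>0$ on $(0,T)$.
\end{description}
A \emph{candidate} is a $1/\rho$-candidate.
\end{definition}

Kind (b) is a path RS. Kind (c) consists of $\lceil T/b\rceil$ alternating arcs, all of length $b$ except the first one traveled, which may be shorter.

\section{Characterizing the solution of the MTIP}\label{S:char}

The results of this section, and Lemma \ref{L:pmp}, are proved in Appendix \ref{A:A}. We start by listing the extremals.

\begin{lemma}\label{L:ext}
Every extremal has one of two forms:
\begin{description}
\item[(I)] $\pm v^b$ with $0<b<\min\{T,\Pi\}$;
\item[(II)] a finite concatenation of zero pieces and loops, possibly followed by one arc shorter than $\Pi$.
\end{description}
Conversely, $v_d$ is extremal with $\lambda=(0,1)$, and then $\phi=0$ on $[0,d]$ and $\phi>0$ on $(d,d+\Pi)$. For $0<b<\Pi$, the control $v^b$ is extremal with $\lambda$ a positive multiple of $(U\sn_\kappa(b/2),-\cs_\kappa(b/2))$. In this case $\phi$ vanishes exactly at the multiples of $b$, and $\chi(jb)=(-1)^j\lambda_1$.
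\end{lemma}

The maximum principle does not bound the number of arcs. The bound comes from a symmetry: whenever the endpoint lies on the geodesic tangent to the pursuer's heading, the remaining path can be reflected in that geodesic. This is the main step in the next lemma.

\begin{lemma}\label{L:nec}
If $(T,e)$ is $U$-critical, then every control with $|v|\le U$ that reaches it is a $U$-candidate.
\end{lemma}

The side condition $x>0$ is easy to test at the switching times.

\begin{lemma}\label{L:sw}
Let $v=v^b$ with $0<b<\Pi$. Let $D\in(0,\ell)$ and $\psi\in(0,\pi)$ be the distance and bearing of $e(b)$. Then
\begin{equation}\label{E:chord}
\sn\frac D2=\sn_\kappa\frac b2,\qquad \sin\psi=\frac{U\sn(D/2)}{\cs(D/2)},\qquad \cos\psi=\frac{\cs_\kappa(b/2)}{\cs(D/2)},
\end{equation}
\begin{equation}\label{E:sw}
e(jb)=\big((-1)^{j-1}\sn(jD)\sin\psi,\ \sn(jD)\cos\psi,\ \cs(jD)\big).
\end{equation}
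If $K>0$, then $\eta=(\pi-\sqrt KD)/2$ lies in $[a,\pi/2)$, and
\begin{equation}\label{E:eta}
\cos\eta=\cos a\,\sin\frac{\omega b}2,\qquad x(jb)=\frac{\sin\psi}{\sqrt K}\sin2j\eta,\qquad w(jb)=(-1)^j\cos2j\eta .
\end{equation}
A $U$-candidate of kind (c) with $n$ arcs satisfies $n\le N$, and also $2(n-1)\eta<\pi$ if $K>0$.
\end{lemma}

To show that no candidate can be discarded, we let $U$ vary. To a triple $(T,U,\sigma)$ with $T,U>0$ and $|\sigma|<T$, assign the control $v_\sigma$ if $\sigma\ge0$ and $v^{T+\sigma}$ if $\sigma\le0$. The two agree on $[0,T)$ when $\sigma=0$. With $\sigma^+=\max\{\sigma,0\}$, define
\begin{align*}
\mathcal P&=\{(T,U,\sigma)\mid \sigma<\ell,\ x>0\text{ on }(\sigma^+,T]\},\\
\mathcal W&=\{(T,e)\mid e\in M,\ x>0,\ T>\dist(o,e)\}.
\end{align*}
Thus $\mathcal P$ parametrizes all $U$-candidates with $x(T)>0$, for all $U$.

\begin{lemma}\label{L:cov}
The map $\Phi(T,U,\sigma)=(T,e(T))$ is a homeomorphism from $\mathcal P$ onto $\mathcal W$.
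\end{lemma}

These lemmas give a necessary and sufficient condition for optimality.

\begin{theorem}\label{T:iff}
Let $K\in\mathbb R$ and $\rho,T>0$, and let a control with $|v|\le1/\rho$ reach $(T,e)$. The following are equivalent:
\begin{description}
\item[(1)] its path solves the MTIP for some continuous target;
\item[(2)] $(T,e)\in\partial\mathcal R$;
\item[(3)] $v$ is a candidate.
\end{description}
Suppose that these hold and that $x(T)\ne0$. Then $v$ is the only control with bound $1/\rho$ that reaches $(T,e)$. Moreover, the target in (1) can be taken to be
\begin{equation}\label{E:target}
E(t)=\exp\big((t-T)A\big)e,
\end{equation}
which has the constant speed $\sqrt{1-Kx(T)^2}$.
\end{theorem}

Counting the arcs of the candidates gives the exact range of the four-type theorem, and its replacement outside that range.

\begin{theorem}\label{T:main}
Let $K\in\mathbb R$ and $\rho>0$.
\begin{description}
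\item[(1)] For every continuous target that can be intercepted, every solution of the MTIP is of type S or CS, or consists of at most $N$ alternating C arcs.
\item[(2)] Let $K>0$ and $2\le n\le N$. There is a target of constant speed less than $1$ for which the solution is unique and consists of exactly $n$ alternating C arcs.
\item[(3)] The family $\{RS,LS,RL,LR\}$ is sufficient for all such problems if and only if $K\rho^2\le1$.
\end{description}
\end{theorem}

On the sphere, $K\rho^2\le1$ means that the tightest circle has angular radius at most $45^\circ$.

\begin{remark}
Statement (1) holds on every complete surface of constant curvature $K$. Lift a solution to the universal cover $M$, and lift the target through the lifted intercept point. The lifted path is optimal, because an earlier interception would project to an earlier one.
\end{remark}

On the sphere, interception is always possible, whatever the speed of the target.

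\begin{theorem}\label{T:sphere}
Let $K>0$, and let $T^*$ be the supremum of the lengths of the candidates. Every continuous target can be intercepted, and the supremum of $t_m$ over all targets equals $T^*$. Moreover,
\[
\frac{(N-1)\pi}{\omega}<T^*\le\max\Big\{\ell+\Pi,\ \frac{(\pi+2a)^2}{2a\omega}\Big\}.
\]
In particular, $T^*/\rho\to\pi^2/2$ as $K\rho^2\to\infty$.
\end{theorem}

\section{Computing the solution of the MTIP}\label{S:comp}

Let $U=1/\rho$. We now recover a candidate from its endpoint; the proofs are in Appendix \ref{A:B}. By symmetry it is enough to treat $e=(x,y,w)$ with $x\ge0$. Put $q=2\sn^2(\dist(o,e)/2)$, which equals $(1-w)/K$ if $K\ne0$ and $(x^2+y^2)/2$ if $K=0$.

\begin{lemma}\label{L:inv}
If a candidate $v_d$ ends at $e$ (with $d=T$ for the zero control), then
\begin{equation}\label{E:d}
q-\rho x=2\sn^2(d/2),\qquad 0\le d\le\ell .
\end{equation}
If a candidate $v^b$ with $j+1\ge2$ arcs ends at $e$, then
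\begin{equation}\label{E:D}
q-(-1)^j\rho x=\frac{2\sn(jD/2)\,\sn((j+1)D/2)}{\cs(D/2)},
\end{equation}
where $a\le\eta<\pi/(2j)$ if $K>0$, while $j=1$ and $D>0$ if $K\le0$. Each equation has at most one root in the stated range.
\end{lemma}

The lengths are now defined in three steps.
\begin{description}
\item[(1)] If Eq.~\eqref{E:d} has a root $d$, put $e_*=(0,\sn d,\cs d)$ and $v=1/\rho$.
\item[(2)] For $1\le j<N$, if Eq.~\eqref{E:D} has a root $D$, solve $\sn_\kappa(b/2)=\sn(D/2)$ in $(0,\Pi)$. There are two solutions $b^-\le b^+=\Pi-b^-$ if $\kappa>0$, and one solution $b^-$ otherwise. For each of them, take $e_*=e(jb)$ from Eq.~\eqref{E:sw} and put $v=(-1)^j/\rho$.
\item[(3)] In each case solve $\exp(\alpha(A+vB))e_*=e$, with $0\le\alpha\le\Pi$ in case (1) and $0<\alpha\le b^\pm$ in case (2). If a solution exists, set $L_0[e]=d+\alpha$ or $L_j^\pm[e]=jb^\pm+\alpha$, respectively.
\end{description}
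Step (3) is elementary, since $y''=-\kappa y$ and $y'=w-vx$ along the arc. For example, if $\kappa>0$, then $Z=w-vx+i\omega y$ satisfies $Z(e)=\exp(i\omega\alpha)Z(e_*)$. The solution $\alpha$ is unique unless $e=e_*$, in which case we keep all solutions. Let $\Lambda[e]$ be the set of values of these at most $2N-1$ branches. For $x<0$, define $\Lambda$ by reflection.

\begin{theorem}\label{T:fix}
A continuous target can be intercepted if and only if $t\in\Lambda[E(t)]$ for some $t>0$. In that case
\[
t_m=\min\{t>0\mid t\in\Lambda[E(t)]\},
\]
and any branch attaining the minimum gives a solution path.
\end{theorem}

For $K\rho^2\le1$ only $L_0$, $L_1^-$ and $L_1^+$ occur, and the right side of Eq.~\eqref{E:D} is $4\sn^2(D/2)$. For $K=0$ these are the RS length and the two LR lengths of \cite{ZCSZ}. Locating the first fixed point numerically depends on the target trajectory, and we make no complexity claim about that step.

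\section{Examples}\label{S:ex}

\subsection{Three arcs on the sphere}

Take $K=1$ and $\rho=\sqrt2$, so that $\omega=\sqrt{3/2}$, $\sin a=1/\sqrt3$ and $N=3$. By \cite{Kumar}, the four planar types suffice for every stationary target. For $b=\pi/\omega$, Lemma \ref{L:sw} gives
\[
e(b)=\tfrac13(2\sqrt2,0,-1),\qquad e(2b)=\tfrac19(4\sqrt2,0,-7).
\]
The coordinate $x$ is monotone on each of the first two pieces. On the third piece,
\[
x(2b+\alpha)=\tfrac{\sqrt2}{27}(1+11\cos\omega\alpha).
\]
Hence $\omega\alpha=\pi/3$ gives a candidate, with
\[
T=\frac{7\pi}{3\omega}\approx5.985,\qquad e=\tfrac1{54}(13\sqrt2,-33\sqrt2,-20).
\]
The target in Eq.~\eqref{E:target} moves along a circle with speed about $0.940$. By Theorem \ref{T:iff}, its only time-optimal intercept path is $R_{\pi/3}L_\pi R_\pi$, where the subscripts are central angles.

\subsection{Horocycles in the hyperbolic plane}

Take $K=-1$ and $\rho=1$. Then $\kappa=0$, and the branch $L_1^+$ is absent. For $x\ge0$, Eqs.~\eqref{E:d} and \eqref{E:D} read $\cosh d=w-x$ and $b^2=w+x-1$. Since $y$ is affine in $s$ on each arc,
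\[
L_0[e]=d+\frac{y-\sinh d}{w-x},\qquad L_1^-[e]=b+\frac{y-b}{w+x}.
\]
Each formula applies where the root exists and the fraction lies in the range of step (3).

\section{Conclusions}

On the sphere, the plane and the hyperbolic plane, the solutions of the MTIP are exactly the candidates, which are selected from two explicit families by a side condition. The four planar types suffice precisely when $K\rho^2\le1$. Beyond that value, the maximal number of arcs is given by Eq.~\eqref{E:N}. The proofs use the reflection in every geodesic, so they do not cover surfaces of variable curvature or unequal left and right turning bounds.

\appendix

\section{Proofs for Sections \ref{S:pre} and \ref{S:char}}\label{A:A}

Integrating Eq.~\eqref{E:red} with the control $v_d$ gives
\begin{equation}\label{E:xd}
x(d+\tau)=2U\sn_\kappa\tfrac\tau2\,\big(\sn d\,\cs_\kappa\tfrac\tau2+\cs d\,\sn_\kappa\tfrac\tau2\big).
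\end{equation}
For $v\equiv U$ it gives
\begin{equation}\label{E:arc}
e(s)=\big(2U\sn_\kappa^2\tfrac s2,\ \sn_\kappa s,\ 1-2K\sn_\kappa^2\tfrac s2\big).
\end{equation}

\paragraph{Proof of Lemma \ref{L:pmp}.}
(1) Let $v$ reach $(T,e)$, extend it by zero after $T$, and let $0<s<T$. Suppose that a neighborhood of $e(s)$ were reachable at time $s$. Transporting it by the flow of $v$ would give a neighborhood of $(T,e)$ inside $\mathcal R$. Hence $e(s)$ is on the boundary of the set reachable at time $s$.

By the geometric maximum principle \cite[Theorem 12.1]{AS}, a control leading to the boundary of a fixed-time reachable set maximizes the Hamiltonian for a nonzero costate. So $v$ is extremal on $[0,s]$. The sets of unit multipliers for the intervals $[0,s]$ are nonempty, compact and nested. A common element is a multiplier on $[0,T]$.

(2) Write $v=U\hat v$ with $|\hat v|\le1$, and regard $U$ as a state with $U'=0$ and free endpoints. Every control under consideration minimizes $U(T)$ subject to $e(T)=e$. By the maximum principle \cite{Pont}, the costate $p$ of $U$ satisfies $p'=-\hat v\phi$ and $p(0)=0$, and $-p(T)$ is the cost multiplier. If the costate of $e$ were zero, all multipliers would vanish. It is therefore nonzero, and the maximum condition says that $v$ is extremal. $\square$

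\paragraph{Proof of Lemma \ref{L:ext}.}
Along an extremal, $\zeta+U|\phi|$ has zero derivative almost everywhere, so it equals $h:=\lambda_2$. By Eq.~\eqref{E:id}, we have $\chi^2=1-h^2$ at each zero of $\phi$. On each component of $\{\phi\ne0\}$, with time measured from its left end, $f=|\phi|$ therefore solves
\[
f''=-\kappa f+Uh,\qquad f(0)=0,\qquad f'(0)=\sqrt{1-h^2}.
\]

Suppose $|h|<1$. The zeros of $\phi$ are simple, and all complete components have the same length $b$. If $\kappa>0$, the solution $f$ is $\Pi$-periodic and negative just before $\Pi$, so $b<\Pi$. This gives form (I), or a constant control, which has form (II).

Suppose $|h|=1$. On each component, $f(\tau)=2Uh\sn_\kappa^2(\tau/2)$. So the component is a loop unless it is cut off at $T$. Almost everywhere on $\{\phi=0\}$ we have $0=\chi'=vh$, so $v=0$ there. This gives form (II).

For the converse, with $v_d$ and $\lambda=(0,1)$ we get $\phi=0$ on $[0,d]$ and $\phi(d+\tau)=2U\sn_\kappa^2(\tau/2)$. With $v^b$ and the stated $\lambda$, the function $\phi$ on $[0,b]$ is a positive multiple of $\sn_\kappa(s/2)\sn_\kappa((b-s)/2)$, and $(\phi,\chi,\zeta)(b)=(0,-\lambda_1,\lambda_2)$. The symmetry $(\phi,\chi,v)\mapsto(-\phi,-\chi,-v)$ of Eq.~\eqref{E:adj} gives the later pieces. $\square$

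\paragraph{Proof of Lemma \ref{L:nec}.}
We rule out each unwanted control by building a non-extremal control that reaches the same pair $(T,e)$. By Lemma \ref{L:ext}, extremals take only the values $0$ and $\pm U$, and they have the following property.
\begin{quote}
$(*)$ If an extremal has a turn shorter than $\Pi$ that ends before $s=T$, then it has form (I). In particular, it has no zero piece and no loop.
\end{quote}

\emph{Step 1: zero pieces have length at most $\ell$.} Displace a geodesic segment of length $d>0$ in the normal direction by a small function $f\in C_c^\infty(0,d)$. The end configurations are unchanged, and the new length is
\[
\int_0^d\sqrt{f'^2+\cs^2 f}\,dt=d+\frac12\int_0^d(f'^2-Kf^2)\,dt+O(\|f\|_{C^1}^4).
\]
If $f\ne0$ is small in $C^2$, the new curve has continuous curvature that is not identically zero and is less than $U$ in absolute value. Call such a curve a \emph{bump}. No extremal contains a bump.

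The quadratic form above always has positive directions. Hence any segment can be lengthened by any sufficiently small positive amount by means of a bump. If $d>\ell$, the form is indefinite on some two-dimensional space of functions. On a small circle in that space, the length takes values on both sides of $d$. So some bump has length exactly $d$, which contradicts criticality.

\emph{Step 2: a loop occurs only if it is the whole path.} The transition matrix of a loop is the identity. A loop can therefore be removed and reinserted anywhere, with either sign. Suppose that $v$ contains a loop and that $d:=T-\Pi>0$, and remove the loop.

If the remainder contains a turn, insert a loop of the opposite sign shortly after the start of that turn. The result violates $(*)$.

Otherwise the remainder is zero, and $e=(0,\sn d,\cs d)$. For small $\varepsilon>0$, use instead $v=U$ on $[0,\Pi-\varepsilon]$ and $v=-U$ afterwards. Put $\tau=s-\Pi$. For $-\varepsilon\le\tau\le2\varepsilon$, Eqs.~\eqref{E:red} and \eqref{E:arc} give
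\[
y=\tau+O(\varepsilon^3),\qquad x=U(\varepsilon^2-\tau^2/2)+O(\varepsilon^4).
\]
So $x$ vanishes at a time $\tau_1=\sqrt2\,\varepsilon+O(\varepsilon^3)$, at a point $(0,\sn r,\cs r)$ with $r=O(\varepsilon)$.

To compare $r$ with $\tau_1$, define $\xi$ near $o$ by $\sn\xi/\cs\xi=y/w$. Then
\[
\xi'=1-\frac{vxw}{1-Kx^2}=1-vx+O(\varepsilon^4).
\]
The first arc, if continued, passes through $o$ at $\tau=0$, with $x=U\tau^2/2+O(\tau^4)$. Hence $\xi-\tau=U^2\varepsilon^3/6+O(\varepsilon^5)$ at the switch. It follows that
\[
r-\tau_1=\frac{U^2\varepsilon^3}6+U^2\int_{-\varepsilon}^{\sqrt2\varepsilon}\Big(\varepsilon^2-\frac{\tau^2}2\Big)d\tau+O(\varepsilon^5)
=\Big(1+\frac{2\sqrt2}3\Big)U^2\varepsilon^3+O(\varepsilon^5)>0 .
\]
After $\tau_1$, append a zero piece of length $d/2-r$. Then append a segment of length $d/2$, lengthened by $r-\tau_1$ with a bump. The resulting control reaches $(T,e)$ and is not extremal, a contradiction.

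Up to sign, the controls that remain are the zero control with $T\le\ell$, the controls $v^b$ of form (I), and the controls $v_d$ with $d\le\ell$ and $0<T-d\le\Pi$.

\emph{Step 3: the case $d=\ell<T$ is impossible.} The matrix $\exp(\ell A)=\diag(1,-1,-1)$ commutes with $A$ and anticommutes with $B$. Thus
\[
\exp(\varepsilon(A+UB))\exp(\ell A)=\exp(\ell A)\exp(\varepsilon(A-UB)).
\]
A short part of the turn can therefore be moved in front of the zero piece, with its sign changed. The result violates $(*)$.

\emph{Step 4: the side condition.} If $x(s_0)=0$, changing the sign of $v$ on $[0,s_0]$ changes neither $e(s_0)$ nor $e(T)$.

For $v_d$ with $d>0$ and $s_0\in(d,T)$, the new control violates $(*)$. So $x$ has no zero in $(d,T)$, and it is positive there by Eq.~\eqref{E:xd}. For $d=0$, positivity follows from Eq.~\eqref{E:arc}.

For $v^b$, Eq.~\eqref{E:arc} gives $x>0$ on $(0,b]$. If $s_0\in(b,T)$, the new control begins with a turn of value $-U$ and length $b$. By $(*)$ it equals $-v^b$. But it equals $v^b$ on $(s_0,T)$, a contradiction. $\square$

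\paragraph{Proof of Lemma \ref{L:sw}.}
Equation \eqref{E:arc} gives $x(b)>0$ and Eq.~\eqref{E:chord}. Put
\[
G=\exp(b(A+UB)),\qquad \Sigma=\diag(-1,1,1),\qquad \Sigma'=\diag(1,-1,1),\qquad Q=\Sigma G .
\]
A piece with $v=-U$ has transition matrix $\Sigma G\Sigma$. By induction, $e(jb)=\Sigma^jQ^jo$.

Let $\gamma(r)=(-\sn r\sin\psi,\sn r\cos\psi,\cs r)$. Then $Qo=\gamma(D)$. Since $G^{-1}=\Sigma'G\Sigma'$, we also have $Q^{-1}o=\Sigma'Go=\gamma(-D)$. Hence $Qo+Q^{-1}o=2\cs(D)\,o$. Both $Q^jo$ and $\gamma(jD)$ therefore satisfy $z_{j+1}+z_{j-1}=2\cs(D)z_j$, and they agree for $j=0,1$. This proves Eq.~\eqref{E:sw}. Substituting $\sqrt KD=\pi-2\eta$ and $\cos a=\sqrt K/\omega$ gives Eq.~\eqref{E:eta}, and hence $\eta\ge a$.

A candidate $v^b$ with $n$ arcs has $x(jb)>0$ for $1\le j<n$. If $K\le0$, then $x(2b)<0$, so $n\le2$. If $K>0$, the numbers $2j\eta$ increase in steps smaller than $\pi$ and have positive sines for $1\le j<n$. Hence $2(n-1)\eta<\pi$. Thus $n-1<\pi/(2a)$, which means $n\le N$. $\square$

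\paragraph{Proof of Lemma \ref{L:cov}.}
The control depends continuously in $L^1$ on the parameters, so $\Phi$ is continuous. A path ending in $\{x>0\}$ is not a geodesic, so $\Phi(\mathcal P)\subset\mathcal W$.

\emph{Step 1: $\mathcal P$ is open and connected.} By Eq.~\eqref{E:xd}, there is $\tau_0>0$ with $x(d+\tau)>0$ for $0<\tau\le\tau_0$, uniformly for $(U,d)$ in any given compact subset of $(0,\infty)\times[0,\ell)$. Positivity on the remaining compact interval is an open condition. Hence $\mathcal P$ is open.

Every point of $\mathcal P$ can be joined to the connected set $\{\sigma=0,\ T<\Pi\}$. If $\sigma<0$, decrease $T$ to $b$ with $b$ fixed. If $\sigma>0$, decrease $T$ until $T-\sigma\le\tau_0$, and then decrease $\sigma$ to $0$ with $T-\sigma$ fixed.

\emph{Step 2: $\Phi$ is a local homeomorphism.} For fixed $T$, the first variation of the endpoint is $P(T)\int_0^T\delta v\,\nu\,ds$. Take $\lambda$ from Lemma \ref{L:ext}. It is continuous on each of the halves $\sigma\ge0$ and $\sigma\le0$ of $\mathcal P$, and at $\sigma=0$ both of its values are multipliers. We have
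\[
\partial_Ue(T)=P(T)m,\qquad m=\frac1U\int_0^Tv\nu\,ds,\qquad \det(m,\mu)=\lambda\cdot m=\int_0^T|\phi|\,ds>0 .
\]

At a switching time $\phi=0$, so $\nu=\tilde\phi\mu$. For $\sigma>0$, Eq.~\eqref{E:adj} gives $\tilde\phi(\sigma)=-\sn\sigma$. Thus
\[
\partial_\sigma e(T)=-UP(T)\nu(\sigma)=U\sn(\sigma)\,P(T)\mu .
\]
For $\sigma<0$, the $j$th switch moves at rate $j$, and Eq.~\eqref{E:id} gives $\tilde\phi(jb)=(-1)^{j-1}x(jb)/\lambda_1$. So, if $T/b$ is not an integer,
\[
\partial_\sigma e(T)=2UP(T)\sum_{0<jb<T}(-1)^{j-1}j\,\nu(jb)
=\frac{2U}{\lambda_1}\Big(\sum_{0<jb<T}j\,x(jb)\Big)P(T)\mu .
\]
In both cases, $\partial_\sigma e(T)$ is a positive multiple of $P(T)\mu$.

Fix a point of $\mathcal P$ and an oriented chart at its endpoint. The vector $P(T)m$ is continuous, and $P(T)\mu$ is continuous on each half. Hence, in a small box around the point,
\[
\det\big(\partial_Ue(T)|_p,\ \partial_\sigma e(T)|_{p'}\big)>0
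\]
for all $p$, and all $p'$ at which the formulas above apply. For fixed $T$, this omits only finitely many values of $\sigma$.

For two distinct points of the box with the same $T$, the endpoints differ by
\[
(U_2-U_1)\bar m+\int_{\sigma_1}^{\sigma_2}\partial_\sigma e(T)\,d\sigma,
\]
where $\bar m$ is an average of $\partial_Ue(T)$. If $\sigma_1\ne\sigma_2$, the determinant of $\bar m$ with this vector is nonzero. If $\sigma_1=\sigma_2$, the vector is nonzero because $\bar m\neq0$. So $\Phi$ is locally injective. By invariance of domain, it is a local homeomorphism.

\emph{Step 3: $\Phi$ is proper.} Let $\Phi(T_k,U_k,\sigma_k)=(T_k,e_k)$ converge to $(T,e)\in\mathcal W$. We find a subsequence of parameters that converges in $\mathcal P$.

In kind (b), $T_k-d<\Pi$ because $x(d+\Pi)=0$, and the geodesic piece is minimizing. In kind (c), $T_k\le Nb$ and $b<\Pi$. For large $U_k$ we have $N=2$, so in both kinds $T_k-\dist(o,e_k)\le2\Pi$. Since $\Pi\to0$ as $U\to\infty$, the sequence $U_k$ is bounded.

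Pass to a subsequence with $U_k\to U$ and $\sigma_k\to\sigma$. If $U=0$ or $\sigma=T$, the controls tend to zero in $L^1$, which contradicts $x>0$ at $e$. The inequality $T_k\le Nb$, in which $N$ is now bounded, excludes $\sigma=-T$. The limit control has $x\ge0$ on $[0,T]$ and $x(T)>0$. It satisfies $\sigma\le\ell$ and $T-\sigma\le\Pi$ if $\sigma\ge0$, and $b\le\Pi$ if $\sigma<0$.

There can be no time $s_0<T$ at which $x=y=0$ and a turn with $vw<0$ begins. Indeed, $x''=vw$ there would make $x$ negative. This observation excludes $\sigma=\ell$, and it excludes $b=\Pi$ when $\sigma<0$.

Suppose now that $x$ has a zero in $(\sigma^+,T)$, and let $s_0$ be the first one. If $s_0=jb$ is a switching time, Lemma \ref{L:sw} forces $K>0$ and $2j\eta=\pi$. Then $e(s_0)=(0,0,(-1)^{j+1})$, and the next turn has $v=(-1)^jU$. The observation excludes this. Otherwise, $s_0$ is a minimum of $x$ inside a turn. Then $x=y=0$ and $w=\pm1$, so Eq.~\eqref{E:id} gives $\phi(s_0)=0$. This contradicts Lemma \ref{L:ext}. Hence the limit lies in $\mathcal P$.

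A proper local homeomorphism between connected manifolds is a covering map. The set $\mathcal W$ is homeomorphic to $\mathbb R^2\times(0,\infty)$, so it is simply connected. Therefore $\Phi$ is a homeomorphism. $\square$

\paragraph{Proof of Theorem \ref{T:iff}.}
That (1) implies (2) was noted in Section \ref{S:pre}. Lemmas \ref{L:pmp} and \ref{L:nec} show that (2) implies (3).

Take any $(T,U,\sigma)\in\mathcal P$, and let $U^*\le U$ be the least bound with which $\Phi(T,U,\sigma)$ can be reached. It is attained by weak compactness, and it is positive because $x(T)>0$. By Lemmas \ref{L:pmp} and \ref{L:nec}, every control attaining it is a $U^*$-candidate, and hence is given by a point of $\mathcal P$. By Lemma \ref{L:cov}, that point is $(T,U,\sigma)$. So $U^*=U$ and the control is unique. Together with reflection, this proves the uniqueness claim.

Now let $U=1/\rho$. For $U'$ slightly greater than $U$, the pair $\Phi(T,U',\sigma)$ needs the bound $U'$, so it lies outside $\mathcal R$. Letting $U'\downarrow U$ gives $\Phi(T,U,\sigma)\in\partial\mathcal R$. Candidates of kinds (b) and (c) with $x(T)=0$ are limits of their restrictions to shorter intervals. Kind (a) is a limit of kind (b) with $d\uparrow T$ and a vanishing turn. Since $\partial\mathcal R$ is closed and symmetric, (3) implies (2).

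Finally assume (2), and put $E(t)=\exp((t-T)(A+cB))e$ with $c=1/(2\rho)$. Suppose that some control reached $(t,E(t))$ with $0\le t<T$. Continuing it by the constant $c$ would reach $(T,e)$ by a control that is not a candidate, which is impossible. Hence $E(0)\ne o$ and $t_m=T$, proving (1).

If $x(T)\ne0$, the same argument works with $c=0$, because a candidate that ends with a zero piece has $x(T)=0$. Along this target $x$ is constant, and the squared speed is $w^2+Ky^2=1-Kx^2$. $\square$

\paragraph{Proof of Theorem \ref{T:main}.}
Statement (1) follows from Theorem \ref{T:iff} and Lemma \ref{L:sw}.

For (2), take $b=\pi/\omega$. Then $\eta=a$ and $\psi=\pi/2$. Thus $y(jb)=0$ for all $j$, and $x(jb)=\sin(2ja)/\sqrt K>0$ for $1\le j<N$. On $[jb,(j+1)b]$, the function $y$ is a multiple of $\sin\omega(s-jb)$, so $x$ is monotone there. Hence $x>0$ on $(0,T]$ for $T$ slightly greater than $(n-1)b$. This is a candidate with $n$ arcs and $x(T)>0$. By Theorem \ref{T:iff}, it is the only solution for the target in Eq.~\eqref{E:target}, whose speed is less than $1$.

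For $K>0$, we have $N=2$ exactly when $a\ge\pi/4$, that is, when $K\rho^2\le1$. For $K\le0$, always $N=2$. So (3) follows from (1) and (2). $\square$

\paragraph{Proof of Theorem \ref{T:sphere}.}
Candidates of kinds (a) and (b) have length at most $\ell+\Pi$. In kind (c), Eq.~\eqref{E:eta} gives $\sin(\omega b/2)\ge\cos\eta$, so $\omega b\le\pi+2\eta$. Since $n<1+\pi/(2\eta)$,
\[
T\le nb\le\frac{(\pi+2\eta)^2}{2\eta\omega}\le\frac{(\pi+2a)^2}{2a\omega}.
\]
The last step uses that $(\pi+t)^2/t$ decreases on $(0,\pi)$. The lower bound on $T^*$ comes from the candidate with $N$ arcs constructed above. Since $\rho\omega=1/\sin a$ and $\rho\sqrt K=\cot a$, both bounds divided by $\rho$ tend to $\pi^2/2$ as $a\to0$.

The connected set $(T^*,\infty)\times M$ meets $\mathcal R$ and, by Theorem \ref{T:iff}, misses $\partial\mathcal R$. So it lies in $\mathcal R$, and $t_m\le T^*$ for every target. Every candidate solves the MTIP for some target, so no smaller bound holds. $\square$

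\section{Proofs for Section \ref{S:comp}}\label{A:B}

\paragraph{Proof of Lemma \ref{L:inv}.}
Equation \eqref{E:red} gives $q'=y$. Hence $q-(-1)^j\rho x$ is constant on a piece with $v=(-1)^j/\rho$. Evaluating it at $e(d)$ gives Eq.~\eqref{E:d}, whose right side is strictly increasing in $d$ on the stated range. By Eqs.~\eqref{E:chord} and \eqref{E:sw}, its value at $e(jb)$ is
\[
H_j(D)=2\sn^2\frac{jD}2+\sn(jD)\frac{\sn(D/2)}{\cs(D/2)} .
\]
The addition formula for $\sn$ turns this into the right side of Eq.~\eqref{E:D}. The ranges come from Lemma \ref{L:sw}.

If $K\le0$, then $H_1(D)=4\sn^2(D/2)$ is strictly increasing. If $K>0$, then
\[
1-KH_j(D)=(-1)^j\frac{\sin(2j+1)\eta}{\sin\eta}=(-1)^j\Big(1+2\sum_{i=1}^j\cos2i\eta\Big).
\]
Each cosine is strictly decreasing for $0<\eta<\pi/(2j)$, so the root is unique. $\square$

\paragraph{Proof of Theorem \ref{T:fix}.}
By construction, every element of $\Lambda[e]$ is the length of a feasible path to $e$. Hence every $t$ with $t\in\Lambda[E(t)]$ is an intercept time, and satisfies $t\ge t_m$.

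Conversely, suppose that the target can be intercepted. By Theorem \ref{T:iff}, a solution is a candidate. After a reflection if necessary, Lemmas \ref{L:sw} and \ref{L:inv} show that its parameter $d$ or $b$ is found in step (1) or (2). The length of the first arc traveled (zero for a straight path) then solves step (3). So $t_m\in\Lambda[E(t_m)]$. $\square$

\end{document}
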